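\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Err}{Err}

\title{Exp, Cosh and Sinh Regression without Regularization, and\\ Optimal Denoising for Every Monotone Link in Input Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential regression is a basic model of the exp unit in attention. Li, Song and Zhou solve it in input sparsity time after adding a large regularizer and assuming a warm start. We remove both, for noisy observations of the model, and determine how accurate an efficient algorithm can be.

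Formally, we are given an arbitrary $A\in\R^{n\times d}$ and $b=f(Ax^*)+\xi$, where $\xi$ has independent centered subgaussian entries. For \emph{every} nondecreasing $f$, we recover $f(Ax^*)$ with $\ell_1$ error $\wt O(\sqrt{nd})$ in time $\wt O(\nnz(A)+n+\poly(d))$. The norms of $A$ and $x^*$ and the slope of $f$ enter only through logarithms, and no condition number appears. Up to logarithms, this is the minimax rate of linear regression. The squared error is also $\wt O(\sqrt{nd})$. For $f=\exp$ we prove that this is optimal among polynomial time algorithms, jointly in $n$ and $d$, assuming Learning with Errors, although exact least squares has squared error $\wt O(d)$. The other two functions behave differently. For $\sinh$, squared error $\wt O(d)$ is attainable in polynomial time. For $\cosh$, one can predict with squared error $\wt O(d^2)$, but finding a parameter vector with any polynomial error is NP-hard.
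\end{abstract}

\section{Introduction}

An attention layer applies the exponential function entrywise to the output of a linear map. Li, Song and Zhou \cite{lsz23} isolated this operation in the problem $\min_x\|f(Ax)-b\|_2$ with $f\in\{\exp,\cosh,\sinh\}$. Since the problem is not convex, they add the term $\|\diag(w)Ax\|_2^2$ to the squared loss, with $w_i^2>0.5b_i^2+1$. They then show that a subsampled Newton method converges quickly from a point close to the optimum.

A regularizer of this size changes the answer. Let $A$ be the all-ones column and let every $b_i\ge1$. Comparison with $x=0$ shows that the regularized minimizer has $x^2\le2$. Every fitted value is then below $5$, however large the data are. So the question behind \cite{lsz23} remains: how well can an efficient algorithm fit the original model?

We answer it in the standard setting of regression. The matrix $A$ is worst case, and $b$ is $f(Ax^*)$ plus random noise. The main difficulty is the range of the exponential. Rows with very negative $(Ax^*)_i$ carry almost no signal, but their noise can dominate a convex surrogate loss. They need small weights, and we do not know which rows they are.

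\subsection{Our Results}

Write $\mu^*:=f(Ax^*)$. The parameter $R$ bounds $\|A\|$, $\|x^*\|_2$ and the slope of $f$ near the entries of $Ax^*$ (Definition~\ref{def:model}). The notation $\wt O$ hides powers of $L:=\log(nR/\delta)$, where $\delta$ is the failure probability.

\begin{theorem}[Main result, informal version of Theorems~\ref{thm:main} and~\ref{thm:proper}]\label{thm:main_informal}
Let $f$ be any nondecreasing function. Algorithm~\ref{alg:main} runs in time $\wt O(\nnz(A)+n+\poly(d))$. With probability $1-\delta$, its output satisfies
\[
\|\wh\mu-\mu^*\|_1=\wt O(\sqrt{nd})\qquad\text{and}\qquad\|\wh\mu-\mu^*\|_2^2=\wt O(\sqrt{nd}).
\]
If $f$ is also convex, we can find in polynomial time an $\wh x$ such that $f(A\wh x)$ satisfies the same bounds.
\end{theorem}

The theorem covers $\exp$, $\sinh$, ReLU and the sigmoid. It also covers $f=(1-2\eta)\operatorname{sign}$, that is, halfspaces with random classification noise $\eta$. There it recovers the true labels of all but $\wt O(\sqrt{nd})/(1-2\eta)$ points, with polylogarithmic dependence on the inverse margin.

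\begin{theorem}[Optimality, informal version of Lemma~\ref{lem:l1} and Theorem~\ref{thm:hard}]
Let $f=\exp$, with Gaussian noise. Every estimator has worst-case expected $\ell_1$ error $\Omega(\sqrt{nd})$. Assume that Learning with Errors (LWE) is hard, and fix $\gamma\in(0,1)$ and $\epsilon>0$. Then no polynomial time algorithm has squared error $\sqrt{nd}\cdot n^{-\epsilon}$ for $d=\lfloor n^\gamma\rfloor$.
\end{theorem}

By Lemma~\ref{lem:ls}, these results transfer to the non-convex objective $\|\exp(Ax)-b\|_2^2$, whose optimum is about $n$ under Gaussian noise. It can be minimized in polynomial time to additive error $\wt O(\sqrt{nd})$ and, under LWE, not to $\sqrt{nd}\cdot n^{-\epsilon}$.

With the regularizer, the three functions have the same analysis. Without it they separate. The table gives the squared error at unit Gaussian noise. We do not prove that the entry $d^2$ is optimal.

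\begin{center}
\begin{tabular}{c|c|c|c}
$f$ & exact least squares & polynomial time, any $\wh\mu$ & polynomial time, $\wh\mu=f(A\wh x)$\\\hline
$\exp$ & $\wt O(d)$ & $\wt O(\sqrt{nd})$, tight under LWE & $\wt O(\sqrt{nd})$, tight under LWE\\
$\cosh$ & $\wt O(d)$ & $\wt O(d^2)$ & every $n^{C}$ is NP-hard\\
$\sinh$ & $\wt O(d)$ & $\wt O(d)$ & $\wt O(d)$
\end{tabular}
\end{center}

The algorithm keeps a convex set $K$ that contains $x^*$. It finds a distribution on $K$ and divides the loss of row $i$ by the spread $u_i$ of $(Ax)_i$ under that distribution. The distribution is chosen so that the noise moves the reweighted loss by only $\wt O(\sqrt{nd})$ anywhere on $K$. The set $K$ is then replaced by a level set of this loss. In each round, the rows whose spread fails to halve already have small total error. The spread of a row can halve only $O(L)$ times before $(Ax^*)_i$ is known accurately.

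\begin{algorithm}[!ht]\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ReweightedRegression}{$A,b,f,R,\delta$}\Comment{Theorem~\ref{thm:main_informal}}
\State $\beta\gets\Theta(\sqrt L)$, $T\gets\Theta(L)$, $W\gets\Theta(L^{5/2}\sqrt{nd})$
\State Put each row, independently and uniformly, into one of $I_1,\dots,I_{2T}$
\State $K_1\gets\{x:\|x\|_2\le2R\}$, $(\pi_1,u_1)\gets\textsc{Scale}(K_1)$\label{line:start}\Comment{Lemma~\ref{lem:scale}}
\For{$r=1\to T$}
\State $H_r(x):=\sum_{i\in I_r}\ell_i(a_i^\top x)/u_{r,i}$\Comment{Definition~\ref{def:loss}}
\State $K_{r+1}\gets\textsc{Cut}(K_r,H_r,W)$\Comment{Lemma~\ref{lem:cut}}
\State $(\pi_{r+1},u_{r+1})\gets\textsc{Scale}(K_{r+1})$, $\bar x_{r+1}\gets$ mean of $\pi_{r+1}$
\EndFor
\For{$i\in I_{T+1}\cup\dots\cup I_{2T}$}
\State $r(i)\gets$ least $r\le T$ with $u_{r+1,i}\ge u_{r,i}/2$, or $T$ if there is none
\State $\wh\mu_i\gets$ the point of $[b_i-\beta,b_i+\beta]$ nearest to $f(a_i^\top\bar x_{r(i)+1})$
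\EndFor\label{line:end}
\State Repeat lines \ref{line:start}--\ref{line:end} with $I_r$ and $I_{T+r}$ exchanged for all $r\le T$
\State\Return $\wh\mu$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

\paragraph{Exponential regression and input sparsity time.}
The approach of \cite{lsz23} was extended to softmax regression in \cite{dls23}. For convex losses there are fast global methods based on Lewis weights \cite{env25} and on sparsification \cite{jlls23}. Like \cite{jlls23}, we subsample a loss after subtracting its linear part.

\paragraph{Generalized linear models.}
Our loss is a clipped and reweighted form of the matching loss \cite{ahw95}. For unit rows and a $1$-Lipschitz link into $[0,1]$, GLM-tron \cite{kkks11} has total squared error $\wt O(\|x^*\|_2\sqrt n)$. This bound is dimension free but polynomial in the norm, and the $\ell_1$ bound it implies grows as $n^{3/4}$. Rescaling and reweighting have long been used to learn noisy halfspaces \cite{bfkv98,c97,ckmy20,dkt21}. Closest in aim is \cite{cksv25}, which learns generalized linear models with polylogarithmic dependence on the Lipschitz constant. To our knowledge, no earlier polynomial time algorithm attains the $\ell_1$ rate $\wt O(\sqrt{nd})$ for all monotone links and all designs. The potential in Lemma~\ref{lem:scale} has the form of the combined volumetric and logarithmic barrier of \cite{va93}.

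\paragraph{Computational lower bounds.}
Quadratic gaps in sample size are known in the statistical query model for noisy halfspaces \cite{ddkwz23} and for regression with oblivious contamination \cite{dgklp25}. Convex M-estimators fail below $\sqrt{nd}$ inliers in planted linear regression \cite{cs26}. Our hard instance also hides a single hyperplane. The reduction builds on continuous versions of LWE \cite{brst21,gvv22}, and on the use of rejection sampling and polynomial features in \cite{dkmr22,t23}. For $\cosh$ we use the lifting familiar from phase retrieval \cite{csv13}.

\paragraph{Roadmap.}
Section~\ref{sec:preli} gives the model and the tools. Section~\ref{sec:exp} proves the lower bounds for $\exp$. Sections~\ref{sec:cosh} and~\ref{sec:sinh} treat $\cosh$ and $\sinh$. Section~\ref{sec:method} analyzes Algorithm~\ref{alg:main}.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} fixes the model, and Section~\ref{sec:tools} collects standard tools. Section~\ref{sec:ls} analyzes exact least squares. Section~\ref{sec:slope} handles links whose slope can be read from the data.

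\subsection{Notations}\label{sec:notation}

The rows of $A$ are $a_i^\top$, and $n\ge d$. We put $t_i^*:=a_i^\top x^*$, $\Err(x):=\|f(Ax)-\mu^*\|_2^2$ and $\clip_c(y):=\max\{-c,\min\{c,y\}\}$.

\begin{definition}[Model]\label{def:model}
The input is $A$, $f$, $R\ge4$, $\delta\in(0,0.1)$ and $b=\mu^*+\xi$, where
\begin{itemize}
\item $\|A\|\le R$ and $\|x^*\|_2\le R$;
\item $|f(t)-\mu_i^*|\le R|t-t_i^*|$ whenever $|t-t_i^*|\le1/R$;
\item the $\xi_i$ are independent, and $\E e^{\lambda\xi_i}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{itemize}
\emph{Gaussian noise} means $\xi\sim\N(0,I_n)$.
\end{definition}

For $\exp$, $\cosh$ and $\sinh$, the second condition follows from $\|\mu^*\|_\infty\le R/4$, and it implies $\|\mu^*\|_\infty\le R+1$. In Theorem~\ref{thm:main_informal}, other noise levels are handled by rescaling $f$.

\emph{With high probability} (w.h.p.) means with probability $1-e^{-CL}$, where $C$ can be made as large as needed by adjusting constants. We use only $e^{O(L)}$ such events, so all of them hold with probability $1-\delta$. We choose $\beta=\Theta(\sqrt L)$ so that $\|\xi\|_\infty\le\beta-1$ w.h.p. The letter $P$ denotes a factor $\poly(d,L)$ that may change from line to line.

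Running times count real arithmetic operations. Evaluating $f$, its derivative where needed, or an integral of its clipped version has unit cost. In the hardness results, algorithms read their inputs to polynomially many bits.

\subsection{Basic Tools}\label{sec:tools}

\begin{fact}[Ellipsoid method \cite{gls88}]\label{fac:ellipsoid}
Let $B$ be the unit ball and $\kappa:=2d^2$. Let $K\subseteq R_1B$ be a convex body in $\R^d$ that has a separation oracle and contains a ball of radius $R_0$. Each of the following takes $\poly(d,\log(R_1/(R_0\epsilon)))$ operations and oracle calls.
\begin{itemize}
\item Part 1. Find a \emph{rounding} $(z,V)$, meaning that $z+VB\subseteq K\subseteq z+\kappa VB$.
\item Part 2. Minimize a convex function, given by values and subgradients, to within $\epsilon$ times its range on $K$.
\end{itemize}
\end{fact}

\begin{fact}[{\cite[Chapters 3 and 4]{lt91}}]\label{fac:gauss}
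Let $N$ be a seminorm, $g$ a centered Gaussian vector, and $p\ge1$.
\begin{itemize}
\item Part 1. $(\E N(g)^p)^{1/p}\le O(\sqrt p)\cdot\operatorname{median}(N(g))$.
\item Part 2. $\E N(g)$ is monotone in the covariance of $g$, in the order $\preceq$.
\item Part 3. Let $\sigma_i$ be independent random signs, $\mathcal V\subset\R^n$ bounded, and $\psi_i$ $1$-Lipschitz with $\psi_i(0)=0$. Then $\E\sup_{v\in\mathcal V}|\sum_i\sigma_i\psi_i(v_i)|^p\le2^p\E\sup_{v\in\mathcal V}|\sum_i\sigma_iv_i|^p$.
\end{itemize}
\end{fact}

\begin{lemma}\label{lem:process}
Let $\mathcal V$ and $\psi_i$ be as above, let $g\sim\N(0,I_n)$, and let $\zeta$ satisfy the noise condition of Definition~\ref{def:model}. Then w.h.p.
\[
\sup_{v\in\mathcal V}\Big|\sum_i\zeta_i\psi_i(v_i)\Big|\le O(L)\cdot\E\sup_{v\in\mathcal V}|\langle g,v\rangle|.
\]
\end{lemma}
\begin{proof}
We bound the $p$-th moment norm of the left side for $p=\Theta(L)$. Symmetrization replaces $\zeta_i$ by $\sigma_i\zeta_i$ and costs a factor $2$. Given $\zeta$, apply Part 3 of Fact~\ref{fac:gauss} to the functions $\zeta_i\psi_i/\|\zeta\|_\infty$. The $p$-th moment norm of $\|\zeta\|_\infty$ is $O(\sqrt L)$. By Jensen's inequality, replacing $\sigma$ by $g$ costs a factor $\sqrt{\pi/2}$. Part 1 costs another $O(\sqrt L)$. Markov's inequality finishes the proof.
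\end{proof}

\begin{lemma}[Uniform sampling]\label{lem:sample}
Let $\Theta$ lie in a ball of dimension and radius at most $P$. Let $\psi_1,\dots,\psi_n:\Theta\to[0,P]$ be $P$-Lipschitz, with sum $S$. Let $Q$ consist of $m\le e^{O(L)}$ independent uniform indices from $[n]$. Then w.h.p., for all $\theta\in\Theta$,
\[
\Big|\frac nm\sum_{i\in Q}\psi_i(\theta)-S(\theta)\Big|\le P\cdot\big(\sqrt{S(\theta)n/m}+n/m\big).
\]
For functions with values in $[-P,P]$, the error is at most $Pn/\sqrt m$.
\end{lemma}
\begin{proof}
For uniform $i$, the variable $n\psi_i(\theta)$ has mean $S(\theta)$, range $nP$ and variance at most $nP\cdot S(\theta)$. Apply Bernstein's inequality on a $1/(Pm)$-net of $\Theta$, which has $e^{\poly(d,L)}$ points. Moving to the nearest net point changes both terms by at most $n/m$. For the last claim, add a constant to each $\psi_i$.
\end{proof}

\subsection{Exact Least Squares}\label{sec:ls}

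The following is a standard counting argument.

\begin{lemma}\label{lem:ls}
Let $f$ be monotone or $\cosh$. Then w.h.p., for all $x\in\R^d$,
\[
0.5\Err(x)-O(dL)\le\|f(Ax)-b\|_2^2-\|\xi\|_2^2\le1.5\Err(x)+O(dL).
\]
In particular, any $x$ whose squared loss is within $\Delta$ of the infimum has $\Err(x)\le2\Delta+O(dL)$.
\end{lemma}
\begin{proof}
Put $v=f(Ax)-\mu^*$. It suffices to show $|\langle\xi,v\rangle|\le\|v\|_2^2/4+O(dL)$. We may assume $\|\xi\|_2\le M:=\beta\sqrt n$, which settles the case $\|v\|_2\ge4M$.

Otherwise round each $v_i$ toward zero to a multiple of $1/(M\sqrt n)$. This changes $\langle\xi,v\rangle$ by at most $1$ and does not increase $\|v\|_2$. The rounded vector is determined by the position of $x$ relative to $O(M^2n^{3/2})$ hyperplanes, so it takes $e^{O(dL)}$ values. For each fixed $v$ we have $\Pr[|\langle\xi,v\rangle|>\|v\|_2^2/4+t]\le2e^{-t/2}$. A union bound completes the proof.
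\end{proof}

\subsection{Links with Observable Slope}\label{sec:slope}

\begin{lemma}\label{lem:slope}
Suppose that
\begin{itemize}
\item the noise is Gaussian, $\|\mu^*\|_\infty\le R+1$, and $\mu^*=h(Zy^*)$ for a known $Z\in\R^{n\times D}$, with $\|Z\|,\|y^*\|_2\le R^2$;
\item $h$ is increasing and continuously differentiable;
\item $(1+|h|)/O(L)\le h'\le1+|h|$ wherever $|h-\mu_i^*|\le2\beta$ for some $i$.
\end{itemize}
Then in polynomial time we can find $\wh y$ with $\|h(Z\wh y)-\mu^*\|_2^2=\wt O(D)$ w.h.p.
\end{lemma}
\begin{proof}
Draw $g\sim\N(0,I_n)$. The vectors $b^\pm:=b\pm g$ are independent with law $\N(\mu^*,2I_n)$. We may assume $\|b^+-\mu^*\|_\infty\le\beta-1$. Put $w_i:=1+|b_i^+|$ and
\[
K:=\{y:\|y\|_2\le2R^2,\ \|h(Zy)-b^+\|_\infty\le\beta\}.
\]
This set is convex and contains a ball of radius $e^{-O(L)}$ around $y^*$. On $K$ we have $w_i/\rho\le h'((Zy)_i)\le\rho w_i$, with $\rho=O(\beta L)$. Let $\wh y$ minimize the convex function
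\[
G(y):=\sum_iw_i\int_0^{(Zy)_i}(h(s)-b_i^-)\,\mathrm ds
\]
over $K$ to within $1$. Put $v:=\diag(w)Z(\wh y-y^*)$, and let $\Pi$ project onto the column space of $\diag(w)Z$. Then
\[
1\ge G(\wh y)-G(y^*)\ge\|v\|_2^2/(2\rho)-\|\Pi(b^--\mu^*)\|_2\|v\|_2,
\]
where the second step follows from the lower bound on $h'$. Since $\Pi$ is independent of $b^-$, w.h.p. $\|\Pi(b^--\mu^*)\|_2^2=O(D+L)$. Hence $\|h(Z\wh y)-\mu^*\|_2^2\le\rho^2\|v\|_2^2=O(\rho^4(D+L))$.
\end{proof}

\section{Exponential Regression}\label{sec:exp}

In this section $f=\exp$ and the noise is Gaussian. Section~\ref{sec:l1} gives the $\ell_1$ lower bound. Section~\ref{sec:lwe} states the LWE assumption, Section~\ref{sec:bump} turns LWE samples into regression samples, and Section~\ref{sec:hard} proves hardness.

\subsection{The $\ell_1$ Rate}\label{sec:l1}

\begin{lemma}\label{lem:l1}
For $R\ge8\sqrt n$, every estimator has $\E\|\wh\mu-\mu^*\|_1=\Omega(\sqrt{nd})$ on some instance.
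\end{lemma}
\begin{proof}
Let $A$ have $\lfloor n/d\rfloor$ copies of each unit vector, and zero rows otherwise. Choose the values $\exp(x_j^*)$ independently and uniformly from $\{1,1+\sqrt{d/n}\}$. The two laws of the $j$-th group of labels have total variation distance at most $1/2$. So each nonzero row has expected error $\Omega(\sqrt{d/n})$.
\end{proof}

\subsection{Definitions}\label{sec:lwe}

\begin{assumption}[LWE]\label{ass:lwe}
For every constant $c$ there are a modulus $k^c\le q\le\poly(k)$ and an efficiently samplable distribution $\chi$ on the integers in $[-k,k]$ with the following property. Let $s\sim\chi^k$. Polynomially many samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^k$ and $e\sim\chi$, cannot be distinguished from uniform samples with constant advantage in time $\poly(k)$.
\end{assumption}

This is the usual polynomial hardness of LWE in normal form, with a truncated discrete Gaussian $\chi$. It follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors \cite{r09,acps09}.

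\begin{definition}\label{def:bump}
Let $k\le N\le n\le\poly(k)$. Put $F:=k^2\sqrt N$, $\alpha:=1/(10\log n)$ and
\[
\mu_s(z):=\alpha\exp(-2\pi^2F^2\langle z,s\rangle^2).
\]
Let $\mathcal P_s$ be the law of $(z,y)$, where $z$ is uniform in $[-1,1)^k$ and $y\sim\N(\mu_s(z),1)$. Define $\mathcal P_{\rm null}$ in the same way with mean zero.
\end{definition}

\subsection{From LWE to a Single Bump}\label{sec:bump}

We build $\mu_s$ from cosines. LWE supplies only high frequencies. Omitting the low ones changes each density by $O(k/F)$, which $N$ samples cannot detect. Still, about $N/F$ samples land in the bump, up to powers of $k$.

\begin{lemma}\label{lem:bump}
Let $q\ge13kF$. A polynomial time procedure maps LWE samples with secret $s$ to within total variation $o(1)$ of $\mathcal P_s^{\otimes N}$, and maps uniform samples to within $o(1)$ of $\mathcal P_{\rm null}^{\otimes N}$.
\end{lemma}
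\begin{proof}
{\bf One frequency.} Let $\lambda\ge k$. Take a sample $(a,c)$. Draw $v$ uniformly from $[0,1)^k$ and $J$ uniformly from $\{-\lceil\lambda\rceil,\dots,\lceil\lambda\rceil-1\}^k$, and put
\[
z:=((a+v)/q+J)/\lambda,\qquad\zeta:=\cos(2\pi c/q).
\]
Repeat with fresh samples until $z\in[-1,1)^k$. An attempt succeeds with probability $(\lambda/\lceil\lambda\rceil)^k\ge1/e$, and the resulting $z$ is exactly uniform. For uniform samples, $\zeta$ has mean zero and is independent of $z$. For LWE samples, $\lambda\langle z,s\rangle\equiv(c-e+\langle v,s\rangle)/q\pmod1$, so
\[
|\zeta-\cos(2\pi\lambda\langle z,s\rangle)|\le2\pi(k^2+k)/q\le k/F.
\]

{\bf One trial.} Define the Hermite polynomials by $e^{wy-w^2/2}=\sum_{j\ge0}\mathrm{He}_j(y)w^j/j!$. Draw $y\sim\N(0,1)$, draw $j\ge1$ with probability $2^{-j}$, and let $\lambda$ be the absolute value of a draw from $\N(0,jF^2)$. If $\lambda\ge k$, obtain $(z,\zeta)$ as above. Otherwise take $z$ uniform and $\zeta=0$. Put
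\[
\theta:={\bf1}[|y|\le\log n]\cdot(2\alpha)^j\mathrm{He}_j(y)/j!.
\]
Cauchy's estimate on the circle $|w|=4\alpha$ gives $|\theta|\le2^{-j}e^{0.4+8\alpha^2}\le1$. Accept $(z,y)$ with probability $(1+\theta\zeta)/2$.

{\bf Law of an accepted pair.} Before acceptance, $(z,y)$ has law $\mathcal P_{\rm null}$ and is independent of $(j,\lambda)$. For uniform samples the acceptance probability given $(z,y)$ is $1/2$, so the law is unchanged.

For LWE samples, put $\Lambda:=\exp(y\mu_s(z)-\mu_s(z)^2/2)$. This is the density of $\mathcal P_s$ relative to $\mathcal P_{\rm null}$. Given $j$, we have $\alpha^j\E_\lambda\cos(2\pi\lambda\langle z,s\rangle)=\mu_s(z)^j$ and $\Pr[\lambda<k]\le k/F$. Therefore $h:=1+\E[\theta\zeta\mid z,y]$ satisfies
\[
|h-\Lambda|\le2k/F\qquad\text{when }|y|\le\log n.
\]
In this region $\Lambda\ge1/2$. Outside it $h=1$, and both laws have superpolynomially small mass there. Thus $\|\sqrt h-\sqrt\Lambda\|^2=O(k^2/F^2)$ in $L^2(\mathcal P_{\rm null})$.

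An accepted pair has density proportional to $h$, and normalizing $\sqrt h$ at most doubles its distance to the unit vector $\sqrt\Lambda$. Squared Hellinger distance is subadditive over products. For $N$ accepted pairs it is therefore $O(Nk^2/F^2)=O(k^{-2})$.

Each trial accepts with constant probability. Cutting off the loops and $j$ at a polynomial bound changes the laws by $o(1)$.
\end{proof}

\subsection{Hardness}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Suppose Assumption~\ref{ass:lwe} holds, and fix $\gamma\in(0,1)$ and $\epsilon>0$. No polynomial time algorithm outputs $\wh\mu\in\R^n$ with
\[
\Pr\big[\|\wh\mu-\exp(Ax^*)\|_2^2\le\sqrt{nd}\cdot n^{-\epsilon}\big]\ge2/3
\]
on all instances with $n$ large, $d=\lfloor n^\gamma\rfloor$ and $R=n^2$.
\end{theorem}
\begin{proof}
Suppose such an algorithm exists. We may decrease $\epsilon$ so that $\epsilon\le\min\{\gamma,1-\gamma\}$. For LWE dimension $k$, put
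\[
n:=\lceil k^{10/\epsilon}\rceil,\qquad p:=\lfloor d/(k^2+1)\rfloor,\qquad N:=\lfloor n/p\rfloor.
\]
For large $k$ we have $p\ge1$ and $N\ge k^{12}$. Take $q\ge13kF$.

{\bf The instance.} We form $p$ blocks of $N$ pairs $(z,y)$. A uniformly chosen block $\mathcal B$ is produced from the challenge samples by Lemma~\ref{lem:bump}. Each other block is drawn from $\mathcal P_{s'}$, with its own independent $s'\sim\chi^k$. Split each $y$ into $b=(y+g)/\sqrt2$ and $b'=(y-g)/\sqrt2$, with a fresh $g\sim\N(0,1)$. Under $\mathcal P_s$ and given $z$, these are independent with law $\N(\mu_s(z)/\sqrt2,1)$.

Let $A$ be block diagonal with rows $(z\otimes z,1)$, padded with zero rows and columns. Zero rows get labels from $\N(1,1)$. In the LWE case, $(A,b)$ is within total variation $o(1)$ of an exponential regression instance, in which a block with secret $s$ has parameter
\[
(-2\pi^2F^2\,s\otimes s,\ \log(\alpha/\sqrt2)).
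\]
Here $\|A\|\le\sqrt{n(k^2+1)}$, $\|x^*\|_2\le21k^7N\sqrt p\le n^2$ and $\|\mu^*\|_\infty\le1$. So $R=n^2$ is valid.

{\bf The test.} Run the algorithm on $(A,b)$. Answer ``LWE'' if
$\langle\wh\mu_{\mathcal B},b'_{\mathcal B}\rangle>\|\wh\mu_{\mathcal B}\|_2\log n$.
We analyze the test under the ideal laws of Lemma~\ref{lem:bump}. In the uniform case, $b'_{\mathcal B}$ is standard Gaussian and independent of $\wh\mu$, so the test fires with probability $o(1)$.

In the LWE case the blocks are identically distributed, so the index of $\mathcal B$ is independent of the instance. By Markov's inequality, with probability at least $0.6$,
\[
\|\wh\mu_{\mathcal B}-\mu^*_{\mathcal B}\|_2^2\le10\sqrt{nd}\,n^{-\epsilon}/p\le30\sqrt N/k^9,
\]
where the second step follows from $n/p\le2N$, $d/p\le4k^2$ and $n^\epsilon\ge k^{10}$.

The variable $\langle z,s\rangle$ is symmetric, unimodal and bounded by $k^2$. So $|\langle z,s\rangle|\le1/F$ with probability at least $1/(Fk^2)$, and such a row has mean $\Omega(\alpha)$. By a Chernoff bound, with probability $1-o(1)$,
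\[
\|\mu^*_{\mathcal B}\|_2^2=\Omega(\alpha^2\sqrt N/k^4)=\Omega(\alpha^2k^2).
\]
When both displays hold, $\|\wh\mu_{\mathcal B}-\mu^*_{\mathcal B}\|_2=o(\|\mu^*_{\mathcal B}\|_2)$. Then $\langle\wh\mu_{\mathcal B},b'_{\mathcal B}\rangle/\|\wh\mu_{\mathcal B}\|_2$ is Gaussian with variance $1$ and mean $\Omega(\alpha k)$. The test fires with probability $0.6-o(1)$, which contradicts Assumption~\ref{ass:lwe}.
\end{proof}

\section{Cosh Regression}\label{sec:cosh}

In this section $f=\cosh$ and the noise is Gaussian. Section~\ref{sec:cosh_pred} gives an efficient predictor. Section~\ref{sec:cosh_hard} shows that finding a parameter vector is hard.

\subsection{Prediction}\label{sec:cosh_pred}

\begin{theorem}
In polynomial time we can find $\wh\mu$ with $\|\wh\mu-\mu^*\|_2^2=\wt O(d^2)$ w.h.p.
\end{theorem}
\begin{proof}
Let $h(t)=\cosh\sqrt t$ for $t\ge0$ and $h(t)=1+t/2$ for $t<0$. Then $\mu^*=h(Zy^*)$, where $Z$ has rows $a_i\otimes a_i$ and $y^*=x^*\otimes x^*$. We check the slope condition of Lemma~\ref{lem:slope} on the range $1-2\beta\le h\le R+1+2\beta$. For $t=v^2$ with $v>0$,
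\[
\frac{h'(t)}{h(t)}=\frac{\tanh v}{2v}\in\Big[\frac1{2(1+v)},\frac12\Big],
\]
while $h\ge1$ and $v\le\log(2h)=O(L)$. For $t\le0$ we have $h'=1/2$ and $|h|\le2\beta$. So the lemma applies with $D=d^2$.
\end{proof}

\subsection{Finding a Parameter Vector}\label{sec:cosh_hard}

\begin{theorem}
Fix $C>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm finds $\wh x$ with $\Err(\wh x)\le n^C$, with probability $2/3$, on all instances with $R=n^{C+2}$.
\end{theorem}
\begin{proof}
We reduce from not-all-equal 3-SAT without negations, which is NP-complete \cite{s78}. Let $n$ be the number of variables plus the number of clauses, and put $c:=(C+1)\log n$. Use a row $ce_j$ for each variable and a row $c(e_j+e_k+e_l)$ for each clause. Every satisfying $x^*\in\{\pm1\}^d$ has $\mu^*=\cosh(c){\bf1}_n$, so we can sample $b$ without knowing $x^*$.

Let $n$ be large and $\Err(\wh x)\le n^C$. Then every $\cosh(a_i^\top\wh x)$ lies in $[0.5\cosh c,1.5\cosh c]$, so $|a_i^\top\wh x|/c\in[3/4,5/4]$. If the three variables of a clause had the same sign, their sum would have absolute value at least $9/4$. Hence the signs of $\wh x$ satisfy the formula.
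\end{proof}

\section{Sinh Regression}\label{sec:sinh}

The slope of $\sinh$ is at least $1$. At unit noise it can therefore be read from the data, and there is no gap.

\begin{theorem}
Let $f=\sinh$, with Gaussian noise. In polynomial time we can find $\wh x$ with $\Err(\wh x)=\wt O(d)$ w.h.p.
\end{theorem}
\begin{proof}
For $h=\sinh$ we have $h'=\sqrt{1+h^2}\in[(1+|h|)/\sqrt2,\,1+|h|]$. Apply Lemma~\ref{lem:slope} with $Z=A$.
\end{proof}

\section{Reweighting Method}\label{sec:method}

In this section $f$ is any nondecreasing function. Section~\ref{sec:defs} defines the loss. Sections~\ref{sec:scale} and~\ref{sec:cut} construct \textsc{Scale} and \textsc{Cut}. Section~\ref{sec:step} analyzes one round, and Section~\ref{sec:main} proves the main result.

Zero rows can be predicted exactly, so we assume there are none. Put $\Gamma:=4d\kappa=8d^3$. A \emph{body} is a compact convex subset of $\{x:\|x\|_2\le2R\}$ that has a separation oracle and contains a ball of radius $e^{-O(L^2)}$.

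\subsection{Definitions}\label{sec:defs}

\begin{definition}\label{def:loss}
For $i\in[n]$, let
\[
\ell_i(t):=\int_0^t\clip_\beta(f(s)-b_i)\,\mathrm ds,\qquad
\phi_i(t):=\clip_1(f(t)-\mu_i^*),\qquad
D_i(t):=\int_{t_i^*}^t\phi_i(s)\,\mathrm ds.
\]
\end{definition}

The loss $\ell_i$ is convex and $\beta$-Lipschitz. The function $D_i$ is nonnegative and $1$-Lipschitz. It does not depend on the noise and is used only in the analysis.

\begin{lemma}\label{lem:D}
The following hold.
\begin{itemize}
\item Part 1. If $|\xi_i|\le\beta-1$, then $\ell_i(t)-\ell_i(t_i^*)\ge D_i(t)-\xi_i(t-t_i^*)$.
\item Part 2. If $t$ is a random variable with mean $\bar t$, then $\E D_i(t)\ge0.5\,|\phi_i(\bar t)|\cdot\E|t-\bar t|$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} The number $\clip_\beta(f(s)-b_i)+\xi_i$ is $f(s)-\mu_i^*$ clipped to $[\xi_i-\beta,\xi_i+\beta]$, an interval that contains $[-1,1]$. So it is at least $\phi_i(s)$ for $s\ge t_i^*$, and at most $\phi_i(s)$ for $s\le t_i^*$. Integrate from $t_i^*$ to $t$.

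{\bf Proof of Part 2.} By symmetry assume $\bar t\ge t_i^*$. Monotonicity of $\phi_i$ gives $D_i(t)\ge\phi_i(\bar t)(t-\bar t)_+$ for all $t$. Finally, $\E(t-\bar t)_+=0.5\E|t-\bar t|$.
\end{proof}

\subsection{Computing the Scales}\label{sec:scale}

\begin{lemma}\label{lem:scale}
Given a body $K$, procedure \textsc{Scale} uses $P$ oracle calls and $O(L(\nnz(A)+n))+P$ time. W.h.p.\ it returns a distribution $\pi$ on $\poly(d)$ points of $K$ and a vector $u\in\R^n_{>0}$ such that
\begin{itemize}
\item Part 1. $\E_{x\sim\pi}|a_i^\top x-\theta|\ge u_i/2$ for all $i$ and all $\theta\in\R$.
\item Part 2. $|a_i^\top(x-x')|\le2\Gamma u_i$ for all $i$ and all $x,x'\in K$.
\item Part 3. $\E_{g\sim\N(0,I_n)}\sup_{x,x'\in K}\sum_ig_i\,a_i^\top(x-x')/u_i=O(L^{3/2}\sqrt{nd})$.
\end{itemize}
\end{lemma}
\begin{proof}
Compute a rounding $(z,V)$ of $K$. We keep a list of at most $\Gamma$ points of $K$, initially empty. The distribution $\pi$ gives mass $1/(4d)$ to each $z+Ve_k$, mass $1/(4\Gamma)$ to each listed point, and the remaining mass to $z$. For now, put $u_i:=\E_\pi|a_i^\top(x-z)|$.

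{\bf Proof of Parts 1 and 2.} The point $z$ has mass at least $1/2$, so $a_i^\top z$ is a median of $a_i^\top x$. Hence $\E_\pi|a_i^\top x-\theta|\ge u_i$ for all $\theta$. Whatever the list is,
\begin{equation}\label{eq:range}
\|V^\top a_i\|_2/(4d)\le u_i\le\max_{x\in K}|a_i^\top(x-z)|\le\kappa\|V^\top a_i\|_2 .
\end{equation}
So $|a_i^\top(x-z)|\le\Gamma u_i$ on $K$, which gives Part 2.

{\bf Building the list.} Let $Q$ consist of $m=\poly(d,L)$ independent uniform row indices, with $m$ chosen below. Let $M$ be the matrix with rows $a_j^\top/u_j$ for $j\in Q$. Define the seminorm
\[
N_Q(g):=\max_{x\in K}|\langle g,M(x-z)\rangle|,\qquad\text{and put}\quad W_Q:=25C_1L^{3/2}\sqrt{md},
\]
where $C_1$ is a large constant. In each step, draw $\Theta(L)$ fresh vectors $g\sim\N(0,I_m)$. For each, find $x\in K$ that attains at least half of $N_Q(g)$, using Fact~\ref{fac:ellipsoid}. If one of these values exceeds $W_Q$, append that $x$ to the list and update $M$. Otherwise stop.

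We claim that w.h.p.\ we stop before the list is full. Let $\Pi$ project onto the column space of $M$, and put $\tau_j:=\Pi_{jj}$. The entry $(\Pi g)_j$ has variance $\tau_j$, so w.h.p.\ $|(\Pi g)_j|\le C_1\sqrt{L\tau_j}$ for all $j$. For an appended point $x$, put $v:=M(x-z)$. Then
\[
W_Q\le|\langle\Pi g,v\rangle|\le C_1\sqrt L\sum_j\sqrt{\tau_j}\,|v_j|\le\frac{C_1}2\sqrt{\frac{Lm}d}\sum_j\Big(\tau_j+\frac dm\Big)|v_j|,
\]
where the first step follows from $\Pi v=v$, and the last from the AM--GM inequality. Thus $\sum_j(\tau_j+d/m)|v_j|\ge50Ld$.

Consider the potential
\[
\Psi:=-\frac12\log\det(M^\top M)+\frac dm\sum_{j\in Q}\log u_j,
\]
where the determinant is taken on the span of the sampled rows. Appending $x$ multiplies $u_j$ by $1+\epsilon_j$, with $\epsilon_j=|v_j|/(4\Gamma)\le1/4$. So $\Psi$ increases by at least
\[
\frac12\sum_j\tau_j\big(1-(1+\epsilon_j)^{-2}\big)+\frac dm\sum_j\log(1+\epsilon_j)
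\ge\frac12\sum_j\Big(\tau_j+\frac dm\Big)\epsilon_j\ge\frac{6.25Ld}{\Gamma},
\]
where the first expression follows from concavity of $\log\det$. By Eq.~\eqref{eq:range}, each $u_j$ grows by a factor of at most $\Gamma$ in total. So $\Psi$ grows by at most $2d\log\Gamma\le6Ld$, and fewer than $\Gamma$ points are appended.

If the median of $N_Q(g)$ exceeds $2W_Q$, a step stops with probability $2^{-\Theta(L)}$. So w.h.p.\ the median is at most $2W_Q$ at the end. Part 1 of Fact~\ref{fac:gauss} then gives $\E N_Q(g)=O(W_Q)$.

{\bf Proof of Part 3.} Put $c_i:=V^\top a_i/u_i$, so that $\|c_i\|_2\le4d$. View $(c_i^\top y)^2$ as a function of a unit vector $y$ and of the $\Gamma$ vectors $V^{-1}(x-z)$, where $x$ runs over the list padded with copies of $z$. By Eq.~\eqref{eq:range}, this function is $\poly(d)$-bounded and $\poly(d)$-Lipschitz. For $m=\poly(d,L)$ large enough, Lemma~\ref{lem:sample} gives, simultaneously for all lists,
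\[
\sum_{i=1}^nc_ic_i^\top\preceq\frac nm\sum_{j\in Q}c_jc_j^\top+\frac n{\kappa^2}I_d.
\]
Apply Part 2 of Fact~\ref{fac:gauss} to the seminorm $y\mapsto\max_{x\in K}|y^\top V^{-1}(x-z)|$, which is at most $\kappa\|y\|_2$. We obtain
\[
\E\max_{x\in K}\Big|\sum_ig_i\,a_i^\top(x-z)/u_i\Big|\le\sqrt{n/m}\,\E N_Q(g)+\sqrt{nd}=O(L^{3/2}\sqrt{nd}).
\]

{\bf Running time.} So far we have evaluated $u_j$ only for $j\in Q$. For the other rows, write $u_i=\|a_i^\top Y\|_1$, where $Y$ has a column $\pi(x)(x-z)$ for each support point $x$. Let $Z$ have $\Theta(L)$ columns of independent standard Cauchy variables, and compute $A(YZ)$. Each entry of row $i$ is $u_i$ times a standard Cauchy variable. So w.h.p.\ the median absolute value in that row is within a factor $1\pm1/4$ of $u_i$ \cite{i06}.

For every row we return $4/3$ times this median, which lies in $[u_i,2u_i]$. This costs the factor $2$ in Part 1. Increasing the $u_i$ preserves Part 2, and it preserves Part 3 by Part 2 of Fact~\ref{fac:gauss}.
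\end{proof}

\subsection{Approximation of a Level Set}\label{sec:cut}

We need the loss to additive accuracy about $\sqrt n$, which plain subsampling cannot give. We first localize with a subsample, and then subtract one exact gradient. For a convex function $H$ on $K$, write $K[E]:=\{x\in K:H(x)\le\min_KH+E\}$.

\begin{lemma}\label{lem:cut}
Suppose that
\begin{itemize}
\item $K$ is a body and $u$ satisfies Part 2 of Lemma~\ref{lem:scale};
\item $H(x)=\sum_{i\in I}\ell_i(a_i^\top x)/u_i$ for some $I\subseteq[n]$;
\item $\sqrt n\le W\le P\sqrt n$.
\end{itemize}
Then procedure \textsc{Cut} w.h.p.\ returns a convex set $K'$ with $K[W]\subseteq K'\subseteq K[6W]$. It uses $P$ oracle calls and $O(\nnz(A)+n)+Pn^{3/4}$ time. An oracle call for $K'$ costs one call for $K$ and $Pn^{3/4}$ time.
\end{lemma}
\begin{proof}
We use the following operation. Suppose $H'$ is convex and, up to an additive constant, within $E$ of $H$ on $K$. Find $x'\in K$ that minimizes $H'$ to within $E$. Then
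\begin{equation}\label{eq:level}
K[E]\subseteq\{x\in K:H'(x)\le H'(x')+3E\}\subseteq K[6E].
\end{equation}
The range of $H$ on $K$ is at most $2\beta\Gamma n$. So for $E\ge1$ the set $K[E]$ contains a copy of $K$ scaled by $e^{-O(L)}$, and Fact~\ref{fac:ellipsoid} still applies to the new set. If $n$ is below a suitable fixed polynomial in $d$ and $L$, take $H'=H$ and $E=W$. Assume from now on that $n$ is larger.

Put $h_i(x):={\bf1}[i\in I]\,\ell_i(a_i^\top x)/u_i$. In the coordinates of a rounding of $K$, each $h_i$ is $\beta\Gamma$-Lipschitz. Subtract its value at the center and sample $m=\lceil n^{3/4}\rceil$ indices. By Lemma~\ref{lem:sample}, the rescaled sum has error at most $E_1:=Pn^{5/8}$, and we may take $E_1\ge W$. Eq.~\eqref{eq:level} gives a set $K^\circ\supseteq K[W]$ on which $H$ varies by at most $6E_1$.

Let $y$ be the center of a rounding of $K^\circ$. Choose subgradients $\nabla h_i(y)$, and compute their sum $g$ exactly in time $O(\nnz(A)+n)$. Define
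\[
B_i(x):=h_i(x)-h_i(y)-\nabla h_i(y)^\top(x-y)\in[0,4\beta\Gamma].
\]
For $x\in K^\circ$, the point $y-(x-y)/\kappa$ also lies in $K^\circ$. Convexity then gives $-g^\top(x-y)\le6\kappa E_1$. Hence
\[
\sum_iB_i(x)=H(x)-H(y)-g^\top(x-y)\le6(\kappa+1)E_1\le Pn^{5/8}.
\]
Take a fresh sample $Q$ of size $m$, and put $H'(x):=g^\top(x-y)+\frac nm\sum_{i\in Q}B_i(x)$. This function is convex. By Lemma~\ref{lem:sample}, it differs from $H-H(y)$ on $K^\circ$ by at most
\[
P\big(\sqrt{n^{5/8}n^{1/4}}+n^{1/4}\big)\le Pn^{7/16}\le W,
\]
where the last step uses that $n$ is large. Apply Eq.~\eqref{eq:level} on $K^\circ$ with $E=W$. The claim follows because $H$ has the same minimum on $K^\circ$ and on $K$. Each of the two new constraints can be evaluated, with a subgradient, in time $O(md)$.
\end{proof}

\subsection{One Step Shrinking Lemma}\label{sec:step}

We analyze the first run of lines \ref{line:start}--\ref{line:end}. The second is symmetric. Put $U_r:=[n]\setminus(I_1\cup\dots\cup I_{r-1})$, and write $D_i(x)$ for $D_i(a_i^\top x)$.

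\begin{lemma}\label{lem:step}
Let $r\le T$. Suppose that $K_r$ is a body containing $x^*$, and that $u_r$ satisfies Lemma~\ref{lem:scale}. Then, outside an event of probability $e^{-CL}$ and provided $\|\xi\|_\infty\le\beta-1$,
\begin{itemize}
\item Part 1. $K_{r+1}\supseteq x^*+e^{-O(L)}(K_r-x^*)$.
\item Part 2. $\sum_{i\in U_r}D_i(x)/u_{r,i}\le14TW$ for all $x\in K_{r+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on $I_1,\dots,I_{r-1}$, on their labels, and on the randomness used so far by \textsc{Scale} and \textsc{Cut}. This fixes $K_r$ and $u_r$. Each $i\in U_r$ lies in $I_r$ independently with probability $p=1/(2T-r+1)\ge1/(2T)$, and its noise is independent of everything fixed.

Put $v_i(x):=a_i^\top(x-x^*)/u_{r,i}$. Then $D_i(x)/u_{r,i}$ is a $1$-Lipschitz function of $v_i(x)$ that vanishes at $0$. Apply Lemma~\ref{lem:process} twice, with multipliers ${\bf1}[i\in I_r]\xi_i$ and ${\bf1}[i\in I_r]-p$ on $U_r$. By Part 3 of Lemma~\ref{lem:scale} and the choice of $W$, w.h.p.\ every $x\in K_r$ satisfies
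\begin{equation}\label{eq:conc}
\Big|\sum_{i\in I_r}\xi_iv_i(x)\Big|\le\frac W2,\qquad
\Big|\sum_{i\in I_r}\frac{D_i(x)}{u_{r,i}}-p\sum_{i\in U_r}\frac{D_i(x)}{u_{r,i}}\Big|\le\frac W2.
\end{equation}
The first bound and Part 1 of Lemma~\ref{lem:D} give
\begin{equation}\label{eq:gap}
H_r(x)-H_r(x^*)\ge\sum_{i\in I_r}D_i(x)/u_{r,i}-W/2 .
\end{equation}

{\bf Proof of Part 1.} Since $D_i\ge0$, Eq.~\eqref{eq:gap} shows $x^*\in K_r[W/2]$. The range of $H_r$ is at most $2\beta\Gamma n$. By convexity, $x^*+(K_r-x^*)/(4\beta\Gamma n)\subseteq K_r[W]\subseteq K_{r+1}$.

{\bf Proof of Part 2.} For $x\in K_{r+1}$, Lemma~\ref{lem:cut} gives $H_r(x)\le H_r(x^*)+6W$. By Eq.~\eqref{eq:gap} and the second bound in Eq.~\eqref{eq:conc}, we get $p\sum_{i\in U_r}D_i(x)/u_{r,i}\le7W$.
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:main_informal}]\label{thm:main}
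Let $f$ be nondecreasing and let the input satisfy Definition~\ref{def:model}. Algorithm~\ref{alg:main} runs in time $O(L^2(\nnz(A)+n))+\poly(d,L)$. With probability at least $1-\delta$,
\[
\|\wh\mu-\mu^*\|_1=O(L^5\sqrt{nd}),\qquad\|\wh\mu-\mu^*\|_\infty=O(\sqrt L),
\]
and hence $\|\wh\mu-\mu^*\|_2^2=O(L^{5.5}\sqrt{nd})$.
\end{theorem}
\begin{proof}
{\bf Induction.} The set $K_1$ contains the unit ball around $x^*$. By Part 1 of Lemma~\ref{lem:step}, each $K_r$ contains a ball of radius $e^{-O(rL)}$ around $x^*$. So the lemmas apply in all $T=O(L)$ rounds. Let $U:=U_{T+1}$ be the set of rows predicted in this run. Call $i\in U$ \emph{stalled} if $u_{r+1,i}\ge u_{r,i}/2$ for some $r\le T$.

{\bf Stalled rows.} For a stalled row $i$ and $r=r(i)$, we have
\[
|\phi_i(a_i^\top\bar x_{r+1})|\le\frac{4\E_{\pi_{r+1}}D_i(x)}{u_{r+1,i}}\le\frac{8\E_{\pi_{r+1}}D_i(x)}{u_{r,i}},
\]
where the first step follows from Part 2 of Lemma~\ref{lem:D} and Part 1 of Lemma~\ref{lem:scale}, and the second from the choice of $r(i)$. The distribution $\pi_{r+1}$ is supported on $K_{r+1}$, and $U\subseteq U_r$. By Part 2 of Lemma~\ref{lem:step}, the left side sums to at most $112TW$ over the stalled rows with $r(i)=r$. Over all stalled rows it sums to at most $112T^2W$.

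{\bf Other rows.} Part 1 of Lemma~\ref{lem:scale} with $\theta=0$ gives $u_{1,i}\le4R^2$. If $i$ is not stalled, then $u_{T+1,i}\le2^{-T}\cdot4R^2$. Take the constant in $T$ large enough. Part 2 of that lemma then gives $|a_i^\top x-t_i^*|\le1/(nR)$ for all $x\in K_{T+1}$. By Definition~\ref{def:model},
\begin{equation}\label{eq:rest}
|f(a_i^\top x)-\mu_i^*|\le1/n\qquad\text{for all }x\in K_{T+1}.
\end{equation}

{\bf Clipping.} The interval $[b_i-\beta,b_i+\beta]$ contains $\mu_i^*$. So $|\wh\mu_i-\mu_i^*|$ is at most $2\beta$, and at most the error before clipping. It is therefore at most $2\beta|\phi_i(a_i^\top\bar x_{r(i)+1})|$. Adding the two runs gives
\[
\|\wh\mu-\mu^*\|_1\le4\beta(112T^2W+1)=O(L^5\sqrt{nd}).
\]

{\bf Running time.} An oracle call for any $K_r$ costs $Pn^{3/4}$. By Lemmas~\ref{lem:scale} and~\ref{lem:cut}, the total time is $O(L^2(\nnz(A)+n))+Pn^{3/4}$. Finally, $Pn^{3/4}\le n+P^4$.
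\end{proof}

\begin{theorem}[A parameter vector for convex links]\label{thm:proper}
Suppose in addition that $f$ is convex. In time $\poly(n,L)$ we can find $\wh x$ such that, with probability $1-\delta$, the vector $f(A\wh x)$ satisfies the error bounds of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Intersect the final sets $K_{T+1}$ of the two runs with $\{x:\|f(Ax)-b\|_\infty\le\beta\}$. The last set is an intersection of slabs and halfspaces, and it contains the ball of radius $1/R^2$ around $x^*$. So the intersection is a body containing $x^*$. Let $\wh x$ minimize the convex function $\sum_i(f(a_i^\top x)-\wh\mu_i)_+$ over this body to within $1$. Then $\|f(A\wh x)-\mu^*\|_\infty\le2\beta$, and comparison with $x^*$ gives
\[
\sum_i(f(a_i^\top\wh x)-\mu_i^*)_+\le2\|\wh\mu-\mu^*\|_1+1.
\]

It remains to bound the error on rows with $\Delta:=t_i^*-a_i^\top\wh x>0$. Consider the run that predicts row $i$. If the row is not stalled, Eq.~\eqref{eq:rest} applies. Otherwise put $r=r(i)$ and $e_i:=|\phi_i(a_i^\top\wh x)|$.

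On $(-\infty,t_i^*]$ the function $-\phi_i$ is concave, and it vanishes at $t_i^*$. So $D_i(\wh x)\ge e_i\Delta/2$. Moreover $|\phi_i(t)|\ge e_i$ whenever $|t-t_i^*|\ge\Delta$, by monotonicity on the left and by convexity of $f$ on the right. So $D_i(t)\ge e_i(|t-t_i^*|-\Delta)$ for all $t$. Hence
\[
\E_{\pi_{r+1}}D_i(x)+2D_i(\wh x)\ge e_i\E_{\pi_{r+1}}|a_i^\top x-t_i^*|\ge e_iu_{r,i}/4,
\]
where the second step follows from Part 1 of Lemma~\ref{lem:scale} and $u_{r+1,i}\ge u_{r,i}/2$. Since $\wh x\in K_{r+1}$, Part 2 of Lemma~\ref{lem:step} gives $\sum_ie_i\le168T^2W$ in each run. The error of row $i$ is at most $2\beta e_i$, which completes the proof.
\end{proof}

\end{document}
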